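\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]

\def\tr{^\top}
\def\Re{\mathbb R}
\def\E{\mathbb E}
\def\one{\mathbf 1}

\title{The Price of C\'ea's Lemma for Complementarity Problems\\ and Variational Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A Galerkin method for a variational inequality sees the operator only
through its projection onto the span of a basis. Gordon~\cite{gordon}
gave such a method, with an error bound that is small when the basis
represents both the solution and the value of the operator there. One
would prefer a bound like C\'ea's lemma, proportional to the distance
$\epsilon$ from the solution alone to the span. We determine what this
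improvement costs. Among all methods that see only the projected
operator, Gordon's is exactly minimax optimal once its step size is
tuned, and its error is of order $\sqrt\epsilon$. If a method may also
evaluate the full operator $m$ times, the optimal error is of order
$\epsilon^{1-2^{-m-1}}$. So, $\log_2\log_2(1/\epsilon)+O(1)$ full
evaluations are necessary and sufficient for error $O(\epsilon)$. We
find the whole tradeoff curve up to universal constants, including its
dependence on the condition number. The lower bound holds for
randomized methods on linear complementarity problems; for
deterministic methods on nonlinear problems, the same exponents appear
with a single basis vector.
\end{abstract}

\section{Background}

\subsection{Definitions}

For a nonempty closed convex set $C\subseteq\Re^n$, a point $x\in C$
solves VI$(F,C)$ if $F(x)\tr(y-x)\geq0$ for all $y\in C$. When $F$ is
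affine and $C$ is the nonnegative orthant, this is a linear
complementarity problem (LCP). Call $F$ \emph{$(\beta,L)$-regular} if
it is $\beta$-strongly monotone and $L$-Lipschitz on all of $\Re^n$, in
the Euclidean norm. In this case there is a unique solution $x^*$. We
write $\kappa=L/\beta$ and assume $\kappa>1$. We will often compare two
problems: if $x$ solves VI$(G,C)$ and $y$ solves VI$(H,C)$, adding the
defining inequalities gives
\begin{align}
\label{eq:compare}
(G(x)-H(y))\tr(x-y)\leq0.
\end{align}

Let $V$ be the span of a basis matrix $\Phi\in\Re^{n\times k}$. Write
$P$ for the orthogonal projection onto $V$, and $Q=I-P$. Fix
$\beta$, $L$, $\epsilon>0$ and $\delta\geq0$.

\begin{definition}[Admissible problem]
The problem $(F,C,\Phi)$ is admissible if $F$ is $(\beta,L)$-regular,
$\|Qx^*\|\leq\epsilon$, and $\|QF(x^*)\|\leq\delta$.
\end{definition}

\begin{definition}[Minimax error]
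An $m$-evaluation method is given $\beta,L,\epsilon,\delta,C,\Phi$ and
the entire map $PF$. It evaluates $F$ at $m$ adaptively chosen points
of $\Re^n$ and returns a point $\hat x\in\Re^n$. It may use randomness
and unlimited computation. The minimax error $E_m$ is the infimum, over
such methods, of the supremum of $\E\|\hat x-x^*\|$ over admissible
problems of all dimensions.
\end{definition}

In the language of two-level solvers, coarse work is free and we count
fine residuals. Giving away all of $PF$ strengthens our lower bounds.
Our upper bounds should be read as bounds on this count, and not on
running time.

\subsection{Relationships}

Gordon's approximation~\cite{gordon} is the fixed point of
$x\mapsto\Pi_C(P(x-\alpha F(x)))$, where $\Pi_C$ is projection onto
$C$ and $\alpha$ is a step size. Since
$P(x-\alpha F(x))=x-\alpha(PF(x)+Qx/\alpha)$, it is the solution of
\begin{align}
\label{eq:gordon}
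\text{VI}(PF+\tau Q,\,C),\qquad\tau=1/\alpha.
\end{align}
So, it is a $0$-evaluation method. For $\alpha=\beta/L^2$, the error
bound in~\cite{gordon} is of order $\kappa^2\epsilon+\delta/\beta$ on
admissible problems. The earlier method of Bertsekas~\cite{bertsekas},
which solves VI$(PF,C\cap V)$, also needs no full evaluations.

Without constraints we have $F(x^*)=0$, and C\'ea's lemma~\cite{cea}
bounds the Galerkin error by $\kappa\epsilon$; Tsitsiklis and Van
Roy~\cite{tvr} proved the analogous bound for projected contractions.
For linear equations, Mou et al.~\cite{mou} and Amortila et
al.~\cite{amortila} showed in statistical models that approximation
factors of this kind cannot be avoided. With constraints, the classical
estimate of Falk~\cite{falk} involves the square root of the
approximation error.\footnote{Lemma~3.2 of~\cite{gordon} states a bound
for Bertsekas's method that is linear in the distance from $x^*$ to
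$C\cap V$. That lemma is incorrect: its proof needs
$\Pi_{C\cap V}=\Pi_{C\cap V}\Pi_C$. For $C=\Re^2_+$, $\Phi=(1,s)\tr$ and
$F(x)=x-(1,-1/s)\tr$ with $s>0$, the method returns $0$, while
$x^*=(1,0)\tr$ is within $s$ of $C\cap V$. The analysis of Gordon's own
method is not affected.} None of these results says how fast the error
can fall once we allow full evaluations.

Oracle lower bounds do count evaluations~\cite{ny}. Recent examples are
the bounds of Derezi\'nski et al.~\cite{dem} for randomized linear
system solvers, and of Luo et al.~\cite{luo} for saddle problems with a
separate oracle for each block. These bounds do not cover a method that
is given both a subspace close to the solution and the projection of the
operator onto it. As we will see, this help reduces the usual
$\log(1/\epsilon)$ evaluations to $\log\log(1/\epsilon)$.

\subsection{Complexity}

The minimax error is governed by the repeated square roots of one
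number. Define
\[
\Lambda=\kappa+\frac{\delta}{L\epsilon},\qquad
\Lambda_j=\Lambda^{2^{-j}},\qquad
m_0=\min\{j\geq0\mid\Lambda_j\leq16\}.
\]

\begin{theorem}
\label{thm:main}
Suppose $\kappa\geq8$. For $0\leq m\leq m_0$,
\begin{align}
\label{eq:phase1}
\tfrac1{60}\,\epsilon\sqrt{\kappa\Lambda_m}\;\leq\;E_m\;\leq\;48\,\epsilon\sqrt{\kappa\Lambda_m}.
\end{align}
For $m=m_0+T$ with $T\geq1$,
\begin{align}
\label{eq:phase2}
\frac{\epsilon/5}{\sqrt{e^{24T/\kappa}-1}}\;\leq\;E_m\;\leq\;\frac{2\epsilon}{\sqrt{e^{T/(4608\kappa)}-1}}.
\end{align}
The upper bounds are attained by deterministic methods whose output is
feasible. The lower bounds hold for LCPs of dimension $O((m+1)^3)$ and,
if $\delta=0$, for unconstrained linear systems.
\end{theorem}

For example, fix $\beta$, $L$ and $\delta>0$, and let $\epsilon\to0$.
Then
\[
E_0=\Theta(\epsilon^{1/2}),\qquad E_1=\Theta(\epsilon^{3/4}),\qquad
E_2=\Theta(\epsilon^{7/8}),\qquad\ldots
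\]
so no fixed number of evaluations yields a C\'ea lemma. Since
$m_0=\log_2\log_2\Lambda+O(1)$, for each fixed $K>0$ the least $m$ with
$E_m\leq K\epsilon$ is $\log_2\log_2(1/\epsilon)+O(1)$.

The same pattern appears for linear systems, this time in the condition
number. With $\delta=0$ and $\kappa$ large, the optimal approximation
factor $E_m/\epsilon$ is of order
$\kappa,\kappa^{3/4},\kappa^{5/8},\ldots$ for $m=0,1,2,\ldots$. For
any $\delta$, the factor reaches order $\sqrt\kappa$ at $m_0$. Then
progress slows: $T\leq\kappa$ further evaluations give order
$\sqrt{\kappa/T}$, and only after that is the decay geometric.

Section~\ref{sec:zero} computes $E_0$ exactly.
Sections~\ref{sec:up1} and~\ref{sec:up2} prove the upper bounds, and
Section~\ref{sec:low1} proves the lower bounds.
Section~\ref{sec:low2} treats a single basis vector.

\section{Galerkin method}
\label{sec:zero}

Let $\sigma=\sqrt{\kappa^2-1}$, and define $\rho>0$, $\tau_0$ and $r$ by
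\[
\rho^2-\sigma\rho=\frac{\delta}{\beta\epsilon},\qquad
\tau_0=\beta\Bigl(\rho^2+2-\frac\sigma\rho\Bigr),\qquad
r=\epsilon\sqrt{1+\rho^2}.
\]
We have $\rho\geq\sigma$, so $r\geq\kappa\epsilon$ and
$\tau_0\geq\beta(1+\rho^2)\geq\beta\kappa^2$. Also,
$\kappa\Lambda=1+\rho^2-\sigma(\rho-\sigma)$ and
$0\leq\sigma(\rho-\sigma)\leq\rho^2/4$, so
\begin{align}
\label{eq:r}
\kappa\Lambda\epsilon^2\leq r^2\leq\tfrac43\kappa\Lambda\epsilon^2.
\end{align}
We will show that $E_0=r$, and that the step size $1/\tau_0$ attains
this value. The first step is to see how much monotonicity survives
projection.

\begin{lemma}
\label{lem:angle}
If $u=x-y$ and $w=F(x)-F(y)$, then
$u\tr Pw\geq\beta(\|Pu\|^2-\sigma\|Pu\|\|Qu\|)$.
\end{lemma}
\begin{proof}
Assume $u\neq0$ and write $w=au+v$ with $v\perp u$. Regularity gives
$a\geq\beta$ and $\|v\|\leq\beta\sigma\|u\|$. The component of $Pu$
orthogonal to $u$ has norm $\|Pu\|\|Qu\|/\|u\|$. Now expand
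$u\tr Pw=a\|Pu\|^2+v\tr Pu$.
\end{proof}

In particular, $PF+\tau Q$ is $(\beta/2)$-strongly monotone whenever
$\tau\geq\beta\kappa^2$. Let $x^{(0)}$ be the solution
of~(\ref{eq:gordon}) for $\tau=\tau_0$.

\begin{lemma}
\label{lem:start}
Let $u=x^{(0)}-x^*$ and $w=F(x^{(0)})-F(x^*)$. On any admissible
problem,
\[
\|u\|\leq r,\qquad\|Qu\|\leq2\epsilon,\qquad u\tr Pw\leq\beta r^2.
\]
\end{lemma}
\begin{proof}
Write $p=\|Pu\|$, $t=\|Qu\|$ and $s=\sigma/\rho\in(0,1]$.
By~(\ref{eq:compare}),
\begin{align}
\label{eq:basic}
u\tr Pw+\tau_0t^2\leq(QF(x^*)-\tau_0Qx^*)\tr u
\leq(\delta+\tau_0\epsilon)t=\beta(2-s)(1+\rho^2)\epsilon t.
\end{align}
By Lemma~\ref{lem:angle} and $\sigma pt\leq\frac s2(p^2+\rho^2t^2)$,
the left side is at least $\beta(1-\frac s2)(p^2+(\rho^2+2)t^2)$.
Dividing by $\beta(1-\frac s2)$ and rearranging,
\[
p^2+t^2\leq(1+\rho^2)(2\epsilon t-t^2)\leq r^2.
\]
This gives the first two claims. For the third, use
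$\tau_0\geq\beta(1+\rho^2)$ in~(\ref{eq:basic}) to get
$u\tr Pw\leq\beta(1+\rho^2)(2\epsilon t-t^2)$.
\end{proof}

Our linear examples are easiest to describe when the feasible set is a
subspace. The next lemma turns them into LCPs.

\begin{lemma}
\label{lem:orthant}
Consider a family of admissible affine problems that share $\Phi$ and a
feasible subspace $C$, and satisfy $\|x^*\|,\|F(x^*)\|\leq B$. Any
lower bound on the worst-case error of $m$-evaluation methods for this
family also holds for a family of admissible LCPs with two more
variables and two more basis vectors.
\end{lemma}
\begin{proof}
Let $i=\dim C$. Choose a linear isometry
$Z:\Re^n\to\Re^{i+1}\times\Re^{n-i+1}$ that maps $C$ onto the sum-zero
vectors of the first factor, and $C^\perp$ onto those of the second.
Let $\one_1$ and $\one_2$ be the all-ones vectors of the two factors,
padded with zeros. Use the basis $(Z\Phi,\one_1,\one_2)$ and the operator
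\[
F'(y)=ZF(Z\tr y)+\beta(I-ZZ\tr)y-\beta B\one_1+B\one_2,
\]
which is $(\beta,L)$-regular. At $y^*=Zx^*+B\one_1$ we have
$F'(y^*)=ZF(x^*)+B\one_2$. Since $x^*\in C$ and $F(x^*)\in C^\perp$,
these two vectors are nonnegative with disjoint supports. So, $y^*$
solves the LCP, and both distances to the span are unchanged. Finally,
a method for $F'$ yields one for $F$: the projection of $F'$ is
determined by $PF$, each evaluation of $F'$ takes one evaluation of
$F$, and $\|Z\tr\hat y-x^*\|\leq\|\hat y-y^*\|$.
\end{proof}

\begin{theorem}
\label{thm:zero}
For every $\kappa>1$ we have $E_0=r$. Gordon's method with
$\alpha=1/\tau_0$ attains this error, and no $0$-evaluation method does
better on LCPs with four variables.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:start} gives the upper bound. For the lower bound, take
$n=2$ and $\Phi=(1,0)\tr$, let $C$ be the line spanned by
$v=(\rho,1)\tr$, and let
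\[
F_\pm(x)=\beta\begin{pmatrix}1&-\sigma\\\sigma&1\end{pmatrix}(x\mp\epsilon v)
\pm\begin{pmatrix}\delta/\rho\\-\delta\end{pmatrix}.
\]
Both operators are $(\beta,L)$-regular. Since
$F_\pm(\pm\epsilon v)\perp v$, the solutions are $\pm\epsilon v$, and
both problems are admissible. Since
$\delta/\rho=\beta\epsilon(\rho-\sigma)$, both operators have first
coordinate $\beta(x_1-\sigma x_2)$. So, a method receives the same input
on two problems whose solutions are $2r$ apart. Now apply
Lemma~\ref{lem:orthant}.
\end{proof}

By~(\ref{eq:r}), the bound of order $\kappa^2\epsilon+\delta/\beta$
in~\cite{gordon} can therefore be lowered to order
$\kappa\epsilon+\sqrt{\epsilon\delta/\beta}$, and no further. When
$\delta=0$, the optimal error is C\'ea's $\kappa\epsilon$, and our step
size is the value $\beta/L^2$ used in~\cite{gordon}.

\section{Correction method---I}
\label{sec:up1}

To make use of full evaluations we follow the idea of defect
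correction~\cite{stetter}: solve a surrogate problem, measure how far
the surrogate is from $F$ at the result, and solve again with a shifted
right-hand side.

\begin{definition}[Completion]
A completion is a $(\beta,2L)$-regular operator $A$ with $PA=PF$. Its
defect is $g=F-A$, which takes values in $V^\perp$.
\end{definition}

The set of completions depends only on $PF$, and it is nonempty since it
contains $F$. So, a method can select one without any evaluations. For
$F(x)=Mx+q$, an explicit choice is
\[
A(x)=(PM-QM\tr P+\beta Q)x+Pq.
\]
(Its matrix is the sum of $PMP+\beta Q$ and the skew matrix
$PMQ-QM\tr P$, each of norm at most $L$.) For nonlinear $F$ the
selection need not be efficient; we return to this point below.

The defect is clearly $3L$-Lipschitz. But, because $F$ and $A$ are both
monotone, it can vary along $V$ only as much as the symmetric part of
$A$ allows. This fact is what gives the right dependence on $\kappa$.
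Write $\ell=144L$.

\begin{lemma}
\label{lem:defect}
For all $x,y$, with $u=x-y$,
\[
\|g(x)-g(y)\|^2\leq\ell\,\bigl[u\tr(A(x)-A(y))+L\|Qu\|^2\bigr].
\]
\end{lemma}
\begin{proof}
Convolving $F$ and $A$ with the same smooth, compactly supported
probability density preserves the hypotheses. So, by taking a limit, we
may assume both are smooth. At any point, let $J_F,J_A$ be the Jacobians
and $S_F,S_A$ their symmetric parts. Then $0\preceq S_F\preceq LI$ and
$0\preceq S_A\preceq2LI$. Write $|v|^2=v\tr S_Av$.

For $v\in V$, the identity $PJ_F=PJ_A$ gives $J_F\tr v=J_A\tr v$. Hence
$v\tr S_Fv=|v|^2$ and $(J_F-J_A)v=2(S_F-S_A)v$. Any symmetric
$S\succeq0$ satisfies $\|Sv\|^2\leq\|S\|\,v\tr Sv$, so
\[
\|(J_F-J_A)v\|\leq2(1+\sqrt2)\sqrt L\,|v|.
\]
Take $v=Pu$, and use $|Pu|\leq|u|+\sqrt{2L}\|Qu\|$ and
$\|(J_F-J_A)Qu\|\leq3L\|Qu\|$. We get
\[
\|(J_F-J_A)u\|^2\leq\bigl(5\sqrt L\,|u|+10L\|Qu\|\bigr)^2
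\leq125L\,\bigl(u\tr J_Au+L\|Qu\|^2\bigr).
\]
Integrate along the segment from $y$ to $x$ and apply Jensen's
inequality.
\end{proof}

For $\tau\geq L$ and $h\in V^\perp$, let $R_\tau(h)$ be the solution of
VI$(A+\tau Q-h,\,C)$. Computing it takes no evaluations of $F$. There
is a shift that gives the exact answer:
\begin{align}
\label{eq:exact}
x^*=R_\tau\bigl(\tau Qx^*-g(x^*)\bigr),
\end{align}
since with this shift the surrogate operator equals $F(x^*)$ at $x^*$.

\begin{lemma}
\label{lem:shift}
If $x=R_\tau(h)$ and $y=R_\tau(h')$, then
\[
\|x-y\|\leq\|h-h'\|/\sqrt{\beta\tau},\qquad
\|g(x)-g(y)\|\leq\sqrt{\ell/\tau}\,\|h-h'\|.
\]
\end{lemma}
\begin{proof}
Let $u=x-y$ and $W=u\tr(A(x)-A(y))+\tau\|Qu\|^2$.
By~(\ref{eq:compare}),
$W\leq(h-h')\tr Qu\leq\|h-h'\|\sqrt{W/\tau}$, so
$W\leq\|h-h'\|^2/\tau$. Strong monotonicity gives
$\beta\|u\|^2\leq W$, and Lemma~\ref{lem:defect} gives
$\|g(x)-g(y)\|^2\leq\ell W$.
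\end{proof}

A large penalty $\tau$ damps the error in our estimate of $g(x^*)$, but
it magnifies the unknown term $\tau Qx^*$ in~(\ref{eq:exact}). We
balance the two at every step. Starting from Gordon's approximation
$x^{(0)}$, set
\begin{align}
\label{eq:method1}
x^{(j)}=R_{\tau_j}\bigl(-g(x^{(j-1)})\bigr),\qquad
\tau_j=4\ell\Lambda_j,\qquad j=1,2,\ldots
\end{align}
Reaching $x^{(j)}$ takes $j$ evaluations, so the next lemma proves the
upper bound in~(\ref{eq:phase1}).

\begin{lemma}
\label{lem:up1}
On any admissible problem, for all $j\geq0$,
\[
\|x^{(j)}-x^*\|\leq48\,\epsilon\sqrt{\kappa\Lambda_j},\qquad
\|g(x^{(j)})-g(x^*)\|\leq\tau_{j+1}\epsilon.
\]
\end{lemma}
\begin{proof}
For $j=0$, the first claim follows from Lemma~\ref{lem:start}
and~(\ref{eq:r}). With $u,w$ as in that lemma, the bracket in
Lemma~\ref{lem:defect} is at most
\[
u\tr Pw+2L\|u\|\|Qu\|+L\|Qu\|^2\leq\beta r^2+6Lr\epsilon
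\leq7\beta r^2\leq10L\Lambda\epsilon^2.
\]
Since $10\ell L\Lambda\leq\tau_1^2$, the second claim holds too.

For $j\geq1$, the inductive hypothesis shows that the shifts
in~(\ref{eq:method1}) and~(\ref{eq:exact}), with $\tau=\tau_j$, differ
by at most $2\tau_j\epsilon$. Lemma~\ref{lem:shift} then bounds the two
errors by $2\epsilon\sqrt{\tau_j/\beta}=48\epsilon\sqrt{\kappa\Lambda_j}$
and $2\epsilon\sqrt{\ell\tau_j}=\tau_{j+1}\epsilon$.
\end{proof}

For a fully explicit nonlinear method, we can take
$A=PF+\beta\kappa^2Q$. By Lemma~\ref{lem:angle}, this is a completion
for the weaker constants $(\beta/2,\kappa L)$. Each step is then
Gordon's method on a translate of $V$. We lose in the dependence on
$\kappa$, but keep the optimal powers of $\epsilon$.

The repeated corrections are needed only because $F$ may be
nonsymmetric. If $F$ is known to be a gradient, we can select a
completion that is a $(\beta,L)$-regular gradient. Then $g$ is the
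gradient of a function that is constant along $V$, so
$g(x^*)=g(Qx^*)$ is within $2L\epsilon$ of $g(0)$.
By~(\ref{eq:exact}) and Lemma~\ref{lem:shift}, the point
$R_{2L}(-g(0))$ has error at most $3\sqrt\kappa\,\epsilon$. That is, a
C\'ea lemma costs one evaluation for convex minimization, while by
Theorem~\ref{thm:main} its cost is unbounded for monotone LCPs.

\section{Correction method---II}
\label{sec:up2}

After $m_0$ steps the penalty in~(\ref{eq:method1}) is of order $L$, and
our bound stops improving. To continue, we hold the penalty fixed and
also learn $c^*=Qx^*$. The update below is a variant of the methods of
Popov~\cite{popov} and Malitsky and Tam~\cite{mt}, with a proximal term
on $V^\perp$ only.

Set $\tau=16\ell$, $y_0=x^{(m_0)}$ and $c_1=0$. For $j=1,2,\ldots$, let
\begin{align*}
h_j&=\tau c_j-g(y_{j-1}), & y_j&=R_\tau(h_j),\\
\xi_j&=(g(y_j)-g(y_{j-1}))/\tau, & c_{j+1}&=Qy_j-\xi_j.
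\end{align*}
Write $\mu=\beta/\tau=1/(2304\kappa)$, and let $\bar y$ be the average
of $y_1,\ldots,y_T$ with weights proportional to $w_j=(1-\mu/2)^{-j}$.
It is feasible, and computing it takes $m_0+T$ evaluations in all. So,
the next lemma proves the upper bound in~(\ref{eq:phase2}).

\begin{lemma}
On any admissible problem,
$\|\bar y-x^*\|^2\leq4\epsilon^2/(e^{\mu T/2}-1)$.
\end{lemma}
\begin{proof}
Write $d_j=\|y_j-x^*\|$, $a_j=\|Qy_j-c_j\|$, and
$\Psi_j=\|c_j-c^*\|^2+3\|\xi_j\|^2$. At $y_j$, the operator
$A+\tau Q-h_j$ equals $F(y_j)+\tau(c_{j+1}-c_j)$. So,
by~(\ref{eq:compare}) and strong monotonicity,
\[
2\mu d_j^2\leq2(c_j-c_{j+1})\tr(Qy_j-c^*)
=\|c_j-c^*\|^2-\|c_{j+1}-c^*\|^2-a_j^2+\|\xi_j\|^2.
\]
Next, $h_{j+1}-h_j=\tau(Qy_j-c_j-2\xi_j)$, so Lemma~\ref{lem:shift}
gives
\[
\|\xi_{j+1}\|^2\leq\tfrac1{16}(a_j+2\|\xi_j\|)^2
\leq\tfrac5{16}(a_j^2+\|\xi_j\|^2).
\]
Combining these two inequalities,
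\[
\Psi_{j+1}\leq\Psi_j-\tfrac1{16}a_j^2-\tfrac{17}{16}\|\xi_j\|^2-2\mu d_j^2
\leq(1-\mu/2)\Psi_j-\mu d_j^2.
\]
(The last step uses $\Psi_j\leq2a_j^2+2d_j^2+3\|\xi_j\|^2$ and
$\mu\leq1/16$.) Multiplying by $w_j$ and summing gives
$\mu\sum_{j=1}^Tw_jd_j^2\leq\Psi_1$, while
$\mu\sum_{j=1}^Tw_j=2(w_T-1)\geq2(e^{\mu T/2}-1)$.

By convexity, it remains to show $\Psi_1\leq8\epsilon^2$. Since
$\tau_{m_0+1}\leq\tau$, Lemma~\ref{lem:up1} gives
$\|g(y_0)-g(x^*)\|\leq\tau\epsilon$. So, $h_1$ is within
$2\tau\epsilon$ of the shift in~(\ref{eq:exact}), and
Lemma~\ref{lem:shift} gives $\|g(y_1)-g(x^*)\|\leq\tau\epsilon/2$.
Therefore $\|\xi_1\|\leq3\epsilon/2$ and
$\Psi_1\leq(1+27/4)\epsilon^2$.
\end{proof}

\section{Lower bound---I}
\label{sec:low1}

As in classical oracle lower bounds~\cite{ny}, we build a chain that a
method can uncover only one link at a time. The difficulty here is that
the links must be invisible in $PF$, and the whole solution must stay
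within $\epsilon$ of $V$. So, we make each block of the chain a lever: a
constraint, nearly parallel to $V$, converts a small displacement in
$V^\perp$ into a large one in $V$. The large displacement then exerts a
hidden force on the next block.

Assume $\kappa\geq8$, fix $m$, and let $d=(m+2)^2$. A point $x$
consists of blocks $p_j,t_j\in\Re^d$ for $j=0,\ldots,m$, and $V$ is the
subspace where every $t_j$ is zero. Let $c=L/4\geq2\beta$, and define
\begin{align*}
s_j&=\max\{1,\sqrt{\Lambda_j}/4\}, &
a_j&=\begin{cases}c&\text{if }m_0\leq j<m,\\2\beta&\text{otherwise,}\end{cases} &
\omega_j&=1-\beta/a_j,\\
\rho_j&=s_j\sqrt{c/a_j}, &
b_j&=\min\{a_j\rho_j,c\}, &
\gamma_j&=2\omega_j\sqrt{a_jc}.
\end{align*}
Note that $s_j>1$ exactly when $j<m_0$. The feasible set is the subspace
$C=\{x\mid p_j=\rho_jt_j\ \forall j\}$.

Independently draw a uniform unit vector $u_0\in\Re^d$ and uniform
(Haar) orthogonal $d\times d$ matrices $U_1,\ldots,U_m$, and write
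$u_j=U_ju_{j-1}$. The blocks of the operator are
\[
F_{p_j}(x)=a_jp_j-b_jt_j,\qquad F_{t_j}(x)=b_jp_j+ct_j-f_j,
\]
where $f_j=\gamma_{j-1}U_jp_{j-1}$ for $j\geq1$, and
$f_0=c(1+s_0^2)\theta_0u_0$. Here $\theta_0,\ldots,\theta_m$ are the
positive numbers determined by
\begin{align}
\label{eq:theta}
\frac{\theta_j}{\theta_{j-1}}=\frac{2\omega_{j-1}s_{j-1}}{1+s_j^2},\qquad
\sum_{j=0}^m\theta_j^2=\epsilon^2.
\end{align}
None of $C$, $V$ and $PF$ depends on the random choices.

\begin{lemma}
\label{lem:admissible}
The problem is admissible, and its solution is $t_j^*=\theta_ju_j$,
$p_j^*=\rho_j\theta_ju_j$. If $\delta\leq\kappa L\epsilon$, then
$F(x^*)=0$.
\end{lemma}
\begin{proof}
The matrix $M$ of $F$ is the sum of a diagonal part, a skew part, and
the links $-\gamma_{j-1}U_j$. Their norms are at most $c$, $c$ and $2c$,
so $\|M\|\leq L$. Since $a_j\leq c$, we have
$\gamma_j\leq2\sqrt{(a_j-\beta)(c-\beta)}$, and so
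\[
\gamma_{j-1}t_j\tr U_jp_{j-1}\leq(a_{j-1}-\beta)\|p_{j-1}\|^2+(c-\beta)\|t_j\|^2.
\]
Summing over $j$ shows $x\tr Mx\geq\beta\|x\|^2$.

A point $x\in C$ is the solution if $F(x)\perp C$, that is, if for all
$j$
\[
0=\rho_jF_{p_j}(x)+F_{t_j}(x)=c(1+s_j^2)t_j-f_j.
\]
The stated point satisfies these equations, by~(\ref{eq:theta}) and
$\gamma_j\rho_j=2c\,\omega_js_j$. In particular $\|Qx^*\|=\epsilon$.

At the solution, $F_{p_j}=(a_j\rho_j-b_j)\theta_ju_j$ and
$F_{t_j}=-\rho_jF_{p_j}$. Both vanish if $a_j\rho_j\leq c$, or
equivalently $s_j^2\leq c/a_j$. This always holds for $j\geq m_0$. For
$j<m_0$ we have $s_j^2\leq\Lambda/16$ and $c/a_j=\kappa/8$. So, if
$\delta\leq\kappa L\epsilon$, then $\Lambda\leq2\kappa$ and $F(x^*)=0$.
Otherwise $\Lambda\leq2\delta/(L\epsilon)$, and for $j<m_0$ we get
$\|F_{t_j}(x^*)\|\leq cs_j^2\theta_j\leq\delta\theta_j/\epsilon$. In
either case $\|QF(x^*)\|\leq\delta$.
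\end{proof}

Next we show that $m$ evaluations leave the direction of the last block
mostly unknown. We use a standard consequence of rotation invariance
(see~\cite[Theorem~3.1]{dem}). Suppose a deterministic algorithm
adaptively multiplies a uniform orthogonal matrix $U$ by vectors that
span a subspace $Y$. Then, conditional on the results, $U$ acts on
$Y^\perp$ as a uniform isometry onto $(UY)^\perp$.

\begin{lemma}
\label{lem:hidden}
Every $m$-evaluation method has
$\E\|\hat x-x^*\|\geq\rho_m\theta_m/2$, where the expectation includes
the choice of problem.
\end{lemma}
\begin{proof}
By conditioning on its random bits, we may assume the method is
deterministic. We may also answer an evaluation at $x$ with $u_0$ and
all of $U_1p_0,\ldots,U_mp_{m-1}$, since these determine $F(x)$. Number
the evaluation points $1,\ldots,m$, and call the output point $m+1$. Let
$Y_j$ be the span of the $p_j$-blocks of points $1,\ldots,j+1$. It has
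dimension at most $j+1$ and is determined by the first $j$ answers.
Define $\pi_j=\E\|\Pi_{Y_j}u_j\|^2$. Since $Y_0$ is fixed,
$\pi_0\leq1/d$.

For $j\geq1$, condition on $u_0$, on all $U_i$ with $i\neq j$, and on
the first $j$ answers. This fixes $u_{j-1}$, $Y_{j-1}$ and $Y_j$, and
reveals $U_j$ exactly on $Y_{j-1}$. Split $u_{j-1}=v+v'$ with
$v\in Y_{j-1}$ and $v'\perp Y_{j-1}$. Then $U_jv$ is fixed, while
$U_jv'$ is uniform on a centered sphere of radius at most $1$ in a
subspace of dimension at least $d-j$. So, the conditional expectation of
$\|\Pi_{Y_j}u_j\|^2$ is at most $\|v\|^2+(j+1)/(d-j)$. Since
$\E\|v\|^2=\pi_{j-1}$, induction gives
\[
\pi_m\leq\sum_{j=0}^m\frac{j+1}{d-j}\leq\frac{(m+1)(m+2)}{2(d-m)}\leq\frac12.
\]
The $p_m$-block of the output lies in $Y_m$. So, the error is at least
$\rho_m\theta_m(1-\|\Pi_{Y_m}u_m\|^2)^{1/2}$, whose expectation is at
least $\rho_m\theta_m(1-\pi_m)$.
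\end{proof}

\begin{lemma}
\label{lem:size}
The number $\rho_m\theta_m/2$ is at least the lower bound
in~(\ref{eq:phase1}) if $m\leq m_0$, and at least the lower bound
in~(\ref{eq:phase2}) if $m=m_0+T$ with $T\geq1$.
\end{lemma}
\begin{proof}
Consider the ratio $\theta_j/\theta_{j-1}$ in~(\ref{eq:theta}), for
$1\leq j\leq m$. If $j<m_0$, then $\omega_{j-1}=1/2$ and
$s_{j-1}=4s_j^2$, so the ratio is at least $2$. If $j=m_0$, it equals
$s_{j-1}/2\geq1/2$. If $j>m_0$, it equals $1-4/\kappa$. The first two
cases show that, for $i=\min\{m,m_0\}$,
\[
\sum_{j\leq i}\theta_j^2\leq\bigl(1+4\cdot\tfrac43\bigr)\theta_i^2=\tfrac{19}3\theta_i^2.
\]
If $m\leq m_0$, we get $\theta_m^2\geq3\epsilon^2/19$. Since
$\rho_m^2=s_m^2\kappa/8\geq\kappa\Lambda_m/128$, it follows that
$\rho_m^2\theta_m^2\geq\kappa\Lambda_m\epsilon^2/900$.

If $m=m_0+T$, we use $(1-4/\kappa)^{-2}\leq e^{12/\kappa}$, which holds
for $\kappa\geq8$, to get
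\[
\epsilon^2\leq\tfrac{19}3\sum_{j=m_0}^m\theta_j^2
\leq\tfrac{19}3\,\theta_m^2\sum_{i=0}^Te^{12i/\kappa}
\leq\tfrac{19}{36}\,\kappa\,\theta_m^2\,(e^{24T/\kappa}-1).
\]
Since $\rho_m^2=\kappa/8$, we have
$\rho_m^2\theta_m^2\geq\frac9{38}\epsilon^2/(e^{24T/\kappa}-1)$, and
$\frac9{38}>\frac4{25}$.
\end{proof}

Lemmas~\ref{lem:admissible}--\ref{lem:size} prove both lower bounds.
The norms of $x^*$ and $F(x^*)$ do not depend on the random choices, so
Lemma~\ref{lem:orthant} transfers the bounds to LCPs with
$2(m+1)(m+2)^2+2$ variables. If $\delta=0$, then $F(x^*)=0$, and we can
instead replace $C$ by $\Re^n$ without changing the solution. This
completes the proof of Theorem~\ref{thm:main}.

\section{Lower bound---II}
\label{sec:low2}

In the last section the basis grows with $m$. For affine operators some
growth is needed to get the powers of $\epsilon$: $k+1$ evaluations
reveal $F$ on all of $V$, and by~(\ref{eq:compare}), two admissible
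operators that agree on $V$ have solutions within $2\kappa\epsilon$ of
each other. One might hope that a small basis helps for nonlinear
operators too. We finish by showing that, at least for deterministic
methods, it does not.

\begin{theorem}
\label{thm:one}
Suppose $\kappa\geq4$, let $D=2\delta/(L\epsilon)$, and suppose
$D^{2^{-m-1}}\geq16$. Every deterministic $m$-evaluation method has
error at least $\epsilon D^{2^{-m-1}}/32$ on some admissible problem
with $k=1$ and $n=m+2$.
\end{theorem}
\begin{proof}
By scaling $F$, assume $L=2$, so that $\beta\leq1/2$ and
$D=\delta/\epsilon$. Write $x=(p,t)\in\Re\times\Re^{m+1}$, and let $V$
be the $p$-axis. For $j=0,\ldots,m$, now set
\[
\rho_j=D^{2^{-j-1}}/16\geq1,\qquad\epsilon_j=2^{j-m-1}\epsilon,\qquad
r_j=\rho_j\epsilon_j,
\]
so that $\rho_{j-1}=16\rho_j^2$ and $r_{j-1}=8\rho_jr_j\geq8r_j$. All of
the levers act on the same coordinate:
\[
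C=\Bigl\{(p,t)\Bigm| p=\textstyle\sum_j\rho_jt_j,\ |t_j|\leq\epsilon_j\ \forall j\Bigr\}.
\]

The operator hides signs $\nu_0,\ldots,\nu_m\in\{\pm1\}$. Let
$z_j=\sum_{i<j}\nu_ir_i$. Let $\phi_0=1$, and for $1\leq j\leq m$ let
$\phi_j(p)$ be the trapezoid that is $1$ for $|p-z_j|\leq r_{j-1}/2$, is
$0$ for $|p-z_j|\geq r_{j-1}$, and is linear in between. These functions
are nested: the support of $\phi_{j+1}$ is within $2r_j$ of $z_j$, where
$\phi_j=1$. Let $v_j\in\Re^{m+1}$ have $i$th coordinate $0$ for $i<j$,
$3r_j\rho_j$ for $i=j$, and $r_j\rho_i$ for $i>j$. Define
\[
G(p)=\sum_{j=0}^m\nu_j\phi_j(p)v_j,\qquad F(p,t)=(p,\;t-G(p)).
\]
We have $\|v_j\|\leq4r_j\rho_j$, which equals $r_{j-1}/2$ for $j\geq1$.
By nesting, at most one $\phi_j$ has nonzero slope at any point, so $G$
is $1$-Lipschitz. Hence $F$ is $(1/2,2)$-regular. Neither $C$ nor $PF$
depends on the signs.

We claim that the solution is $p^*=z_{m+1}$, $t_j^*=\nu_j\epsilon_j$.
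Since $|p^*-z_j|\leq2r_j$, every $\phi_j(p^*)$ is $1$, and
$[G(p^*)]_j=\rho_jz_j+3\nu_j\rho_jr_j$. So, for $x\in C$,
\[
F(x^*)\tr(x-x^*)=\sum_j\bigl[\nu_j\rho_j(p^*-z_j)+\epsilon_j-3\rho_jr_j\bigr]\,
\bigl[\nu_jt_j-\epsilon_j\bigr]\geq0,
\]
because both brackets are nonpositive. The problem is admissible, since
$\|t^*\|\leq\epsilon$ and
$\|t^*-G(p^*)\|\leq\epsilon+\sum_j4r_j\rho_j\leq4\rho_0^2\epsilon\leq\delta$.

Finally, we choose the signs while the method runs. Suppose its $i$th
evaluation point has first coordinate $p$, and that
$\nu_0,\ldots,\nu_{i-2}$ have been fixed. Pick $\nu_{i-1}$ so that
$\nu_{i-1}(p-z_{i-1})\leq0$. Then $|p-z_i|\geq r_{i-1}$, so
$\phi_j(p)=0$ for all $j\geq i$, whatever the later signs are. The
answer therefore depends only on $\nu_0,\ldots,\nu_{i-1}$. After $m$
evaluations $\nu_m$ is still free, and the two possible values of $p^*$
are $z_m\pm r_m$. For one of them the error is at least
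$r_m=\epsilon D^{2^{-m-1}}/32$.
\end{proof}

Qualitatively, $p^*$ is written in a number system whose place values
$r_0,r_1,r_2,\ldots$ are of order
$\epsilon^{1/2},\epsilon^{3/4},\epsilon^{7/8},\ldots$. The projected
operator reveals none of the digits, and the adversary gives up one
digit per evaluation. The correction method~(\ref{eq:method1}) gains
accuracy at this same rate.

\end{document}
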